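# A Simpler Graph-Theoretical Analysis of Law Design in One-Shot Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Naumov model a law as a set of banned actions in a one-shot game whose prohibited outcomes are listed explicitly. They study the smallest laws that are *useful*, meaning that obedience excludes these outcomes, or *gap-free*, meaning that somebody is responsible for each of them. We give a short proof of their approximation and hardness results.

We show that minimising a useful law for $k$ agents, minimising a gap-free law for $k+1$ agents, and finding a minimum vertex cover of a rank-$k$ hypergraph admit exactly the same polynomial-time approximation factors. The lower bounds follow, as in the original proof, from the known hardness of vertex cover. For gap-free laws with $n\ge2$ agents, the shorter argument also improves the factor from $n$ to $n-1$. For each fixed $n\ge3$, no smaller constant is possible, assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$.

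## 1 Introduction

Three radio stations $a$, $b$, and $c$ each choose one of the channels $1$, $2$, and $3$. Station $c$ may instead choose a wideband mode $p$. An emergency beacon is jammed when the choices of $(a,b,c)$ are one of
$$(1,1,1),\quad(2,2,2),\quad(3,3,3),\quad(1,2,p),\quad(2,3,p).$$
A regulator can pass a law banning some of the options, with each ban applying to all stations. If the stations obey the law $L_0=\{1,2,3\}$, then the beacon is never jammed. Such a law is called ***useful***. Because of the first three outcomes, every useful law contains $L_0$ and so silences $a$ and $b$.

The milder law $L_1=\{2\}$ permits the outcome $(1,1,1)$. However, it gives $c$ a ***safe action***: if $c$ chooses $p$ and the others obey the law, then the beacon works. Whenever the beacon is jammed, either some station broke the law or $c$ passed up a lawful way to prevent the harm. Since somebody is always responsible, $L_1$ is called ***gap-free***.

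This example contains both ideas of our proof. First, $p$ is also safe under $L_0$, simply because $L_0$ leaves no lawful way to jam the beacon. In general, *a useful law makes every lawful action safe*. Thus, unless a law bans everything, its gap-freeness depends only on safe actions.

Second, *no law makes a channel safe*, because all three stations could choose any lawful channel together. Only $p$ can be safe, and it is safe when the law permits it and meets both $\{1,2\}$ and $\{2,3\}$. Apart from the law that bans everything, the gap-free laws are therefore the vertex covers of the path $1-2-3$. Any hypergraph can take the place of this path.

**Contribution.** We reprove the main result of Shi and Naumov (2026), which consists of their Theorems 3 and 7 and the approximation guarantees in their Appendices B.7 and C.7. For explicitly listed games with $n$ agents, we obtain the following.

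1. The smallest useful law inside a given useful law can be approximated within factor $n$ in polynomial time. For each fixed $n\ge2$, the problem is NP-hard. Under the Unique Games Conjecture (UGC), so is approximating it within $n-\epsilon$ for any $\epsilon>0$ (Section 3).
2. The smallest gap-free law inside a given gap-free law can be approximated within factor $\max\{1,n-1\}$ in polynomial time. For each fixed $n\ge3$, the problem is NP-hard. Under the UGC, so is approximating it within $n-1-\epsilon$ for any $\epsilon>0$ (Section 4).

Item 2 strengthens the original result, whose algorithm guarantees factor $n$. Moreover, our lower bounds hold even when the law is designed from scratch. The original gap-free construction does not show this, since banning its two auxiliary actions already gives a useful law.

The only result we import is the hardness of vertex cover (Theorem 1), which Shi and Naumov also import. Our equivalences and algorithms do not use it. The lower bounds cannot avoid it because, by the equivalences, they imply the corresponding bounds for vertex cover.

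**Novelty.** The design of social laws goes back to Shoham and Tennenholtz (1995), and minimal laws were studied by Fitoussi and Tennenholtz (2000). The only earlier proof of the bounds above that we know is that of Shi and Naumov, and we take several things from it. The model is theirs, and Section 3 is their argument in condensed form. They also introduced the extra agent in the hardness proof and the hypergraph attached to an agent and an action. Their Lemma 4 shows that an action is never safe if its unanimous choice is prohibited.

Our simplification concerns gap-free laws, which account for most of their proof.

- *Lower bound.* Their construction adds two actions and uses three families of prohibited outcomes, and its analysis excludes usefulness and three kinds of safe action in turn. We add one action and prohibit every unanimous choice of a vertex. This leaves a single action to examine.
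- *Upper bound.* Their Theorem 10 distinguishes three ways to shrink a gap-free law. It rests on a notion of "safable" action and on four dedicated lemmas. We replace these with one condition that follows directly from Lemma 1. The usefulness case, which disappears, was the only source of the factor $n$.

## 2 Formalisation

This section recalls the model of Shi and Naumov and the facts about vertex cover that we need.

**Definition 1.** A **game** $(\mathcal A,\Delta,\mathbb P)$ consists of a nonempty finite set $\mathcal A$ of agents, a finite, possibly empty, set $\Delta_a$ of actions for each agent $a$, and a set $\mathbb P\subseteq\prod_{a\in\mathcal A}\Delta_a$ of **prohibited profiles**.

Action sets may overlap. We write $n=|\mathcal A|$ and $D=\bigcup_a\Delta_a$. For a profile $\delta$, let $\mathcal S(\delta)=\{\delta_a\mid a\in\mathcal A\}$. Algorithms receive the agents, the action sets, and $\mathbb P$ as explicit lists.

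**Definition 2.** A **law** is a set $L\subseteq D$, and its subsets are its **reductions**. The law $D$ is the **total ban**. Under $L$, an action $d$ is **lawful** if $d\notin L$, and a profile $\delta$ is **lawful** if $\mathcal S(\delta)\cap L=\varnothing$. The set of lawful prohibited profiles is denoted by $\mathbb P^L$.

### 2.1 Usefulness of Law

**Definition 3.** A law $L$ is **useful** if $\mathbb P^L=\varnothing$, that is, if $L$ meets $\mathcal S(\delta)$ for every $\delta\in\mathbb P$.

The total ban is useful, so designing a useful law from scratch amounts to reducing the total ban.

### 2.2 Gap-Freeness of Law

**Definition 4.** An action $d$ is **safe for agent $a$ under $L$** if $d\in\Delta_a\setminus L$ and no profile $\delta\in\mathbb P^L$ has $\delta_a=d$.

**Definition 5.** Under a law $L$, an agent $a$ is **responsible** in $\delta\in\mathbb P$ if

1. (legally) $\delta_a\in L$, or
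2. (counterfactually) $\delta$ is lawful and $a$ has a safe action under $L$.

The law is **gap-free** if every prohibited profile has a responsible agent.

Shi and Naumov's Lemma 3 says that a law is gap-free exactly when it is useful or gives some agent a safe action. As the radio example suggests, the first alternative is needed for only one law. Appendix A.1 proves this directly from the definitions.

**Lemma 1.** *A law $L$ is gap-free if and only if $L=D$ or some agent has a safe action under $L$.*

### 2.3 Hypergraphs with Fixed Rank

**Definition 6.** A **hypergraph** $(V,E)$ consists of a finite set $V$ and a set $E$ of subsets of $V$, called edges. For $k\ge1$, it is a **$k$-graph** if $1\le|e|\le k$ for every edge $e$. A **vertex cover** is a subset of $V$ that meets every edge.

The problem **MinVC** asks for a smallest vertex cover. For $\rho\ge1$, a **$\rho$-approximation** for a minimisation problem is a polynomial-time algorithm that returns a feasible solution of size at most $\rho$ times the minimum.

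The next lemma is standard; see Bar-Yehuda and Even (1981) for a weighted version. Appendix A.2 recalls the maximal matching proof, usually credited to Gavril and Yannakakis.

**Lemma 2.** *MinVC on $k$-graphs has a $k$-approximation, even when $k$ is part of the input.*

**Theorem 1** (Karp 1972; Khot and Regev 2008). *For each fixed $k\ge2$, MinVC on $k$-graphs is NP-hard. Under the UGC of Khot (2002), it is NP-hard to approximate within $k-\epsilon$ for every fixed $\epsilon>0$.*

## 3 Useful Law Design

The problem **MinUR** takes a game and a useful law $L$, and asks for a smallest useful reduction of $L$. Definition 3 is already a covering condition, so both directions are direct.

### 3.1 Reducing Vertex Cover to Useful Law

Given a $k$-graph $(V,E)$, write each edge $e$ as a tuple $t^e\in V^k$ by listing its vertices and repeating the last one as often as needed. Then $\mathcal S(t^e)=e$.

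**Definition 7.** The game $\mathcal G$ has agents $1,\dots,k$, each with action set $V$. Its prohibited profiles are the tuples $t^e$ for $e\in E$.

The useful laws of $\mathcal G$ are the vertex covers of $(V,E)$. Appendix B.1 derives the next theorem from this.

**Theorem 2.** *For $k\ge1$, a $\rho$-approximation for MinUR with $k$ agents yields one for MinVC on $k$-graphs. Hence, for each fixed $n\ge2$, MinUR is NP-hard and, under the UGC, NP-hard to approximate within $n-\epsilon$ for every fixed $\epsilon>0$. This holds even if the input law is always the total ban.*

### 3.2 Reducing Useful Law to Vertex Cover

In the other direction, the banned actions of each prohibited profile form an edge. The proof is in Appendix B.2.

**Theorem 3.** *For $k\ge1$, a $\rho$-approximation for MinVC on $k$-graphs yields one for MinUR with at most $k$ agents. In particular, MinUR has an $n$-approximation.*

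## 4 Gap-Free Law Design

The problem **MinGFR** takes a game and a gap-free law $L$, and asks for a smallest gap-free reduction of $L$. We obtain the same two theorems with one more agent.

### 4.1 Reducing Vertex Cover to Gap-Free Law

We extend the radio example to any $k$-graph $(V,E)$, using the tuples $t^e$ of Section 3.1 and a new action $p\notin V$.

**Definition 8.** The game $\mathcal G^+$ has agents $1,\dots,k$ with action set $V$, and agent $k+1$ with action set $V\cup\{p\}$. Its set of prohibited profiles is
$$\{(t^e,p)\mid e\in E\}\ \cup\ \{(v,\dots,v)\mid v\in V\}.$$

The constant profiles keep every vertex from being safe, while the other profiles make the safety of $p$ a covering condition. Appendices C.1 and C.2 prove the next two statements.

**Lemma 3.** *The gap-free laws of $\mathcal G^+$ are exactly the vertex covers of $(V,E)$ and the total ban $V\cup\{p\}$.*

**Theorem 4.** *For $k\ge1$, a $\rho$-approximation for MinGFR with $k+1$ agents yields one for MinVC on $k$-graphs. Hence, for each fixed $n\ge3$, MinGFR is NP-hard and, under the UGC, NP-hard to approximate within $n-1-\epsilon$ for every fixed $\epsilon>0$. This holds even if the input law is always the total ban.*

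### 4.2 Reducing Gap-Free Law to Vertex Cover

A proper reduction of $L$ is never the total ban. By Lemma 1, it is gap-free exactly when it makes some action $d$ safe for some agent $a$. To do so, it must permit $d$ and meet every prohibited profile in which $a$ plays $d$.

**Definition 9.** For a law $L$, an agent $a$, and an action $d\in\Delta_a$, the hypergraph $\mathcal H_L^{a,d}$ has vertex set $L\setminus\{d\}$ and edge set
$$\{(\mathcal S(\delta)\cap L)\setminus\{d\}\mid\delta\in\mathbb P,\ \delta_a=d\}.$$

An edge may be empty, in which case there is no vertex cover. Since $d$ is removed, every edge has at most $n-1$ vertices. Appendices C.3 and C.4 prove the next two statements.

**Lemma 4.** *Let $L$ be gap-free. A set $M$ is a gap-free reduction of $L$ if and only if $M=L$ or $M$ is a vertex cover of some $\mathcal H_L^{a,d}$.*

**Theorem 5.** *For $k\ge1$, a $\rho$-approximation for MinVC on $k$-graphs yields one for MinGFR with at most $k+1$ agents. In particular, MinGFR has a $\max\{1,n-1\}$-approximation, which is exact for $n\le2$.*

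Shi and Naumov also give algorithms for four verification problems. Appendix C.5 recovers these results.

**Corollary 1.** *Each of the following properties of a law can be tested in polynomial time: being useful, being gap-free, being inclusion-minimal among useful laws, and being inclusion-minimal among gap-free laws.*

## 5 Conclusion

In explicitly listed one-shot games, MinUR with $k$ agents and MinGFR with $k+1$ agents are exactly as approximable as MinVC on $k$-graphs. The shift by one arises because a safe action must stay lawful, so only the other agents' actions can be banned to protect it.

These equivalences are unconditional, so progress on vertex cover transfers to laws. A recent preprint (Karthik C. S. and Minzer 2026, Theorem 1.6 and Remark 1.8) removes the UGC from Theorem 1 for $k\ge4$. This would remove it from Theorem 2 for $n\ge4$ and from Theorem 4 for $n\ge5$. A proof of the UGC itself has also been announced (OpenAI 2026). We have not verified these preprints, and none of our theorems relies on them.

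# Technical Appendix

## A Supplementary to Section 2

### A.1 Proof of Lemma 1

*Case 1: $\mathbb P^L=\varnothing$.* We show that both sides hold. Every prohibited profile contains a banned action and so has a legally responsible agent. Thus, $L$ is gap-free. If $L\ne D$, then some agent $a$ has an action in $\Delta_a\setminus L$. This action is safe for $a$ because $\mathbb P^L$ is empty.

*Case 2: $\mathbb P^L\ne\varnothing$.* A lawful profile exists, so $L\ne D$. Every profile in $\mathbb P\setminus\mathbb P^L$ has a legally responsible agent. In each profile of the nonempty set $\mathbb P^L$, the responsible agents are exactly those with a safe action. Hence, $L$ is gap-free if and only if such an agent exists. ∎

### A.2 Proof of Lemma 2

Greedily choose a maximal family of pairwise disjoint edges $e_1,\dots,e_m$ and return their union $C$. Since edges are nonempty and the family is maximal, $C$ meets every edge. Any vertex cover $M$ contains a different vertex from each $e_i$. Therefore, $|C|\le km\le k|M|$. ∎

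## B Supplementary to Section 3

### B.1 Proof of Theorem 2

The game $\mathcal G$ can be built in polynomial time. Since $\mathcal S(t^e)=e$, Definition 3 says that the useful reductions of its total ban $V$ are exactly the vertex covers of $(V,E)$. Thus, running the given algorithm on $(\mathcal G,V)$ is a $\rho$-approximation for MinVC. The hardness claims follow from Theorem 1 with $k=n$. ∎

### B.2 Proof of Theorem 3

Let $L$ be useful and $n\le k$. Then $(L,\{\mathcal S(\delta)\cap L\mid\delta\in\mathbb P\})$ is a $k$-graph. By Definition 3, its vertex covers are exactly the useful reductions of $L$, so it suffices to run the given algorithm on it. For the last claim, use Lemma 2 with $k=n$. ∎

## C Supplementary to Section 4

### C.1 Proof of Lemma 3

Let $L$ be a law of $\mathcal G^+$. No $v\in V$ is safe for any agent, since either $v\in L$ or $(v,\dots,v)\in\mathbb P^L$.

The remaining action $p$ belongs only to agent $k+1$. It is safe exactly when $p\notin L$ and no profile $(t^e,p)$ is lawful. Equivalently, $L\subseteq V$ and $L$ meets every $e\in E$. The claim now follows from Lemma 1. ∎

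### C.2 Proof of Theorem 4

Let $\tau$ be the minimum size of a vertex cover of the $k$-graph $(V,E)$. Build $\mathcal G^+$, which takes polynomial time, and run the given algorithm on its total ban.

By Lemma 3, a gap-free law of size $\tau$ exists, so the output $M$ satisfies $|M|\le\rho\tau$. By the same lemma, $M$ is either a vertex cover or $V\cup\{p\}$. In both cases, $M\setminus\{p\}$ is a vertex cover of size at most $\rho\tau$. The hardness claims follow from Theorem 1 with $k=n-1$. ∎

### C.3 Proof of Lemma 4

Both sides imply $M\subseteq L$, and both hold for $M=L$. So let $M\subsetneq L$. Then $M\ne D$, and by Lemma 1, $M$ is gap-free if and only if some action $d\in\Delta_a$ is safe for some agent $a$ under $M$.

By Definition 4, this safety means that $d\notin M$ and that $M$ meets $\mathcal S(\delta)$ for every $\delta\in\mathbb P$ with $\delta_a=d$. Since $M\subseteq L$, it says exactly that $M$ is a vertex cover of $\mathcal H_L^{a,d}$. ∎

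### C.4 Proof of Theorem 5

Let $L$ be gap-free and $n\le k+1$. Every edge of $\mathcal H_L^{a,d}$ lies in a set $\mathcal S(\delta)\setminus\{\delta_a\}$, so it has at most $n-1\le k$ vertices. Thus, each $\mathcal H_L^{a,d}$ without an empty edge is a $k$-graph. Run the given algorithm on each of these, and return a smallest set among its outputs and $L$. This takes at most $\sum_a|\Delta_a|$ calls, and the result is a gap-free reduction by Lemma 4.

Let $M$ be a smallest gap-free reduction. If $M=L$, then the result is optimal. Otherwise, by Lemma 4, $M$ is a vertex cover of some $\mathcal H_L^{a,d}$. This hypergraph then has no empty edge, and the call on it returns a set of size at most $\rho|M|$. For the last claim, use Lemma 2 with $k=\max\{1,n-1\}$. ∎

### C.5 Proof of Corollary 1

Usefulness and gap-freeness can be checked directly using Definitions 3 and 4 and Lemma 1. Every law containing a useful law is useful. Hence, a useful law $L$ is minimal exactly when no $L\setminus\{x\}$ with $x\in L$ is useful.

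By Lemma 4, a gap-free law $L$ fails to be minimal exactly when some $\mathcal H_L^{a,d}$ has a vertex cover that omits some $x\in L$, possibly $x=d$. Adding vertices preserves a cover, so this happens exactly when $L\setminus\{d,x\}$ is a vertex cover of $\mathcal H_L^{a,d}$ for some $a\in\mathcal A$, $d\in\Delta_a$, and $x\in L$. There are polynomially many such triples to check. ∎
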